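# Repurposing Codecs with Pointwise Wrappers: Which Inner Metrics Are Universal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sandwich adapts a codec to a new source and distortion measure by placing it between a pre-processor and a post-processor. We ask which metric the inner codec should be optimized for when these wrappers must be local. We consider inner metrics $\rho(u-z)$ with $\rho$ continuous, even and monotone in $|u-z|$, and codecs that operate near the Shannon limit of the signal they receive. The wrappers share a dither and may use any number of bottleneck channels. We prove a dichotomy. Wrappers that act on one letter at a time can approach the rate-distortion function of every finite-alphabet memoryless source under every distortion measure *if and only if the curvature of $\rho$ is not confined between two positive constants*. Thus absolute error, the Huber loss, and $|u-z|^p$ for every $p\ne2$ are universal, while mean squared error (MSE) is not. For flagging events of probability $\pi$ with a pre-processor of receptive field $b$, a near-ideal MSE codec loses a factor of order $\ln(1/b\pi)$ in rate as $b\pi\to0$. To first order it does no better than a lossless coder. Encoder-side sample weights of unrestricted range make MSE universal.

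**Index Terms.** Sandwiched compression, rate-distortion theory, mismatched distortion, channel simulation, receptive field.

## I. Introduction

Lossy codecs are costly to design and, once built into hardware, cheap to run. It is therefore attractive to build one compression engine and reuse it for many kinds of data and fidelity criteria. Most engines are tuned for MSE, largely because MSE is easy to optimize.

Guleryuz *et al.* [1] showed how far such reuse can go. They trained lightweight networks before and after a standard codec and obtained large gains on mismatched content and perceptual metrics. They concluded that MSE may remain the right metric for the inner engine, with wrappers supplying whatever generality is needed. Their optimality result, however, uses a pre-processor that emulates an optimal encoder for the whole signal. Such a pre-processor does all the quantization itself, so the inner metric plays no role. With local wrappers the inner codec must do the vector quantization, and it does so in pursuit of its own metric.

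Earlier theory covers parts of this situation. Linder, Zamir and Zeger [2] characterize optimal companders around a lattice quantizer for locally quadratic distortions at high resolution, and Reznik [3] shows that no smooth compander meets their condition for SSIM. Lapidoth [4] studies encoders that minimize the wrong metric. Niesen, Shah and Wornell [5] determine what a code designed for one metric guarantees under another when there are no wrappers. The closest result is due to No and Weissman [6], who reduce fixed-length lossy compression under any distortion to compression under logarithmic loss. Their reduction restricts the codec to a set of reconstructions chosen for the problem at hand. A wrapper cannot impose such a restriction. It can only choose the codec's input.

In this paper we determine which symmetric difference metrics can be repurposed through the input alone. Call $\rho$ *well-conditioned* if its curvature lies between two positive constants. With a shared dither, any number of bottleneck channels, and near-optimal inner codecs, we show the following.

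- If $\rho$ is not well-conditioned, pointwise wrappers make *every* sufficiently good $\rho$-codec approximate any prescribed finite test channel, at a rate close to its mutual information. This holds at all rates, not only at high resolution.
- The same is true for MSE with encoder-side weights, a model of distortion side information studied in [7].
- If $\rho$ is well-conditioned, then for every receptive field there is a binary memoryless source on which every such sandwich loses an arbitrarily large factor in rate. We find the leading term of the loss.

So the conditioning that makes a metric easy to optimize is also what prevents its universal reuse.

Section II gives the model and the dichotomy. Section III presents the universal sandwich, Section IV the lower bound, and Section V concludes. The proofs of both halves are in the Supplementary Material.

## II. Prelude: The Sandwich as a Reduction Between Compression Problems

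Logarithms are natural and rates are in nats. An *inner metric* is a continuous even function $\rho$ on $\mathbb R$ that is nondecreasing on $[0,\infty)$, vanishes at $0$, and is not identically zero. For vectors, $\rho(u-z)$ means $\sum_j\rho(u_j-z_j)$. The metric is *well-conditioned*, with condition number $\kappa=c_+/c_-$, if there are $0<c_-\le c_+<\infty$ such that
$$\rho(t)-c_-t^2/2\qquad\text{and}\qquad c_+t^2/2-\rho(t)$$
are both convex. Otherwise it is *ill-conditioned*.

The source and output alphabets $\mathcal X,\mathcal Y$ are finite, each with at least two letters. Each source letter has law $p>0$, and $d:\mathcal X\times\mathcal Y\to[0,\infty)$ is the distortion measure. We write $\mathsf R(\cdot)$ for the rate-distortion function of the i.i.d. source with law $p$.

The wrappers share a finite-valued i.i.d. *dither* $S^n$, independent of the source $X^n$. The pre-processor forms a real vector $U=f(X^n,S^n)$, the *bottleneck*. The inner codec $(\alpha,\beta,\gamma)$ sees only $U$. It computes an index $M=\alpha(U)$, sends it with a binary prefix code $\gamma$, and reconstructs $Z=\beta(M)$. The post-processor outputs $Y^n=g(Z,S^n)$. The rate and distortion of the sandwich are
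$$R=\frac{\ln2}{n}E|\gamma(M)|,\qquad D=\frac1n\sum_iE\,d(X_i,Y_i).$$

The wrappers are *pointwise* if $U_i=f(X_i,S_i)\in\mathbb R^m$ and $Y_i=g(Z_i,S_i)$, where $m$ is the number of channels. The pre-processor has *receptive field $b$* if each sample of $U$ depends on $(X_i,S_i)$ only for $i$ in some interval of at most $b$ positions.

All we know about the codec is how well it does its own job. Its *redundancy* at slope $\lambda>0$ is
$$\delta=R+\frac\lambda nE\rho(U-Z)-\frac1n\inf_{P_{Z'|U}}\big\{I(U;Z')+\lambda E\rho(U-Z')\big\}\ \ge0.\tag{1}$$

Codecs with $\delta=O((\ln n)/n)$ always exist. Indeed, by [10], $Z'$ can be written as a function of $U$ and an independent seed so that its entropy given the seed is at most $I+\ln(1+I)+O(1)$, where $I=I(U;Z')=O(n)$. It suffices to fix a good seed.

We call $\rho$ **universal** if the following holds for every $p$, $d$, attainable distortion level $D_0$, and $\epsilon>0$. There are pointwise wrappers, a slope $\lambda$, and $\delta_0>0$ such that, on the i.i.d. source, every codec of any block length with $\delta\le\delta_0$ gives
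$$R\le\mathsf R(D_0)+\epsilon,\qquad D\le D_0+\epsilon .$$

**Theorem 1 (Dichotomy).** *An inner metric is universal if and only if it is ill-conditioned.*

*Proof.* Combine Propositions 2 and 3; see the end of Section IV. ∎

Among the metrics $|t|^p$, $p>0$, only MSE fails. The Huber and Charbonnier losses and all nonconvex inner metrics are universal.

## III. The Universal Sandwich

### A. Architecture

Fix a test channel $W(y|x)$ with output law $Q$ and mutual information $I(p,W)$. Put $r(x,y)=W(y|x)/Q(y)$. The wrappers treat each source letter $x$ as follows.

*Candidates.* The dither supplies $L$ candidate outputs drawn independently from $Q$.

*Switches.* The pre-processor assigns to each candidate $y$ a parabola $q$ with $q(0)=0$ and $q(1)=-\ln r(x,y)$. Think of $t=1$ as switching the candidate on. The curvatures are chosen so that an optimal codec never uses a setting other than $0$ or $1$. A rare alteration of the list ensures that it turns on exactly one switch.

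*Neural codes.* Each parabola is written into $N$ random bottleneck samples whose average cost under $\rho$ imitates it. Only this step needs ill-conditioning.

*Read-out.* The post-processor estimates the $L$ settings and outputs the candidate with the largest one.

Selection from a shared list according to likelihood ratios is familiar from the likelihood encoder [8] and minimal random coding [9]. Here, however, the wrappers do not make the selection. They arrange for an unknown codec to make it by minimizing its own Lagrangian. The use of translates of a single function in the third step is in the spirit of [11].

### B. Optimality

**Proposition 2 (Universal Sandwich).** *Let $\rho$ be ill-conditioned. For every $p$, $W$ and $\epsilon>0$ there are pointwise wrappers, a slope $\lambda$, and $\delta_0>0$ with the following property. For every $n$, every source $X^n$ whose letters have law $p$ (with arbitrary dependence), and every codec with $\delta\le\delta_0$,*
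$$R\le I(p,W)+\epsilon,\qquad \Big\|\frac1n\sum_iP_{X_iY_i}-p\times W\Big\|_{TV}\le\epsilon .$$
*The same holds for the cost $\sum_jw_j(u_j-z_j)^2$ when the pre-processor hands the encoder a positive weight $w_j$ with each sample $u_j$.*

*Proof.* See Supplementary Sections A–D. ∎

*Remark.* The letters may be patches or frames. Applied to blocks of $b$ letters of a stationary source, the proposition approaches the $b$-th order rate-distortion function, with no vector quantization in the wrappers.

## IV. Compressing Rare Events with Well-Conditioned Codecs

Let the $X_i$ be i.i.d. Bernoulli($\pi$). Set $d(1,0)=1/\pi$, $d(0,1)=1/(1-\pi)$ and $d(0,0)=d(1,1)=0$. Then $D$ is the miss probability plus the false-alarm probability, averaged over positions, and $D=1$ at zero rate.

As in a Bloom filter [13], consider the test channel that flags every event and flags each other position with probability $D_0\in(0,1)$. It shows that
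$$\mathsf R(D_0)\le\pi\ln(1/D_0).\tag{2}$$
A constant number of nats per event is therefore enough. A well-conditioned codec needs many more.

**Proposition 3 (Price of Conditioning).** *Let $\rho$ have condition number $\kappa$, and put $\ell=\ln(1/b\pi)$. There are constants $C,\ell_0$, depending only on $\kappa$, such that the following holds for this source whenever $\ell\ge\ell_0$. For every block length, dither law and slope, every pre-processor of receptive field $b$, every codec, and every post-processor (local or not),*
$$1-D\ \le\ \frac{R}{\pi\ell}+C\sqrt{\frac\delta\pi}+C\,\frac{\ln\ell}{\ell}.\tag{3}$$

*Proof.* See Supplementary Sections E and F. ∎

Informally, an efficient codec at low rate uses nearly the same reconstruction most of the time. Under bounded curvature, nearby reconstructions assign nearly the same likelihood even to rare events. The codec must therefore either ignore an event or locate it to within about one receptive field, and locating it costs $\ell$ nats.

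*Remark (tightness).* Cut the source into blocks of length $b$. For a fraction $1-D_0$ of the blocks, code the logical OR of the block losslessly and copy it to all outputs in the block. Output zeros elsewhere. As $n\to\infty$, this gives $D\le D_0+b\pi$ and $R\le(1-D_0)\pi(\ell+1)$. The redundancy of the lossless coder tends to zero as $n,\lambda\to\infty$. Hence the best rate with near-ideal well-conditioned codecs is
$$(1-D_0+o(1))\,\pi\ln(1/b\pi)\qquad\text{as }b\pi\to0,$$
and a lossless coder already attains it. By (2), this exceeds $\mathsf R(D_0)$ by an unbounded factor.

*Remark (weights).* The proof uses only the curvature bounds. So (3) also holds for weighted MSE when the weights have receptive field $b$ and lie in an interval $[w,\kappa w]$. The weight range in Proposition 2 therefore cannot be bounded uniformly over problems.

*Proof of Theorem 1.* If $\rho$ is ill-conditioned, apply Proposition 2 to a test channel attaining $\mathsf R(D_0)$.

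If $\rho$ is well-conditioned, take $b=1$, $D_0=1/2$ and $\epsilon=\pi$. Choose $\pi\le1/8$ so small that $\ell\ge\ell_0$ and $(1+\ln2+C\ln\ell)/\ell<1/8$. Given any pointwise wrappers, slope and $\delta_0$, choose a codec with $\delta\le\min\{\delta_0,\pi/(8C)^2\}$. If $R\le\mathsf R(1/2)+\pi$, then (2) and (3) give $1-D<1/4$. Hence $D>D_0+\epsilon$, and $\rho$ is not universal. ∎

## V. Discussion and Conclusion

Guleryuz *et al.* [1] proposed that future codecs be designed with sandwiching in mind. Our results identify what such a design needs for local wrappers to be universally optimal: a metric whose curvature has unbounded dynamic range. Absolute error qualifies. So does MSE with an encoder-side weight map, which the decoder never sees. Plain MSE does not, however many channels or parameters the wrappers have. None of this conflicts with the gains measured in [1], which are relative to other practical systems and not to the Shannon limit.

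The positive result has limits. It uses many channels and a shared dither. It requires a codec that is nearly optimal for the bottleneck signal, with a tolerance $\delta_0$ obtained by compactness. It tolerates dependence between letters but does not exploit it. We leave open how few channels suffice and whether the dither can be removed.

## Supplementary Material

We write KL for relative entropy. We use the Donsker–Varadhan inequality $E_PF\le\mathrm{KL}(P\|P')+\ln E_{P'}e^F$.

### A. Building a Switch (Suppl. to Sec. III)

**Lemma 4.** *Let $0<r_-<1<r_+$ and $(1-a)r_-+ar_+=1$. There are $w_-,w_+>0$ such that*
$$G(t)=(1-a)\,r_-^t\,e^{w_-t(1-t)}+a\,r_+^t\,e^{w_+t(1-t)}\le1\qquad(t\in\mathbb R),$$
*with equality exactly at $t=0$ and $t=1$.*

*Proof.* Put $b=ar_+\in(a,1)$. For any weights, $G(0)=G(1)=1$. The conditions $G'(0)=G'(1)=0$ read
$$(1-a)w_-+aw_+=\mathrm{KL}(a\|b),\qquad(1-b)w_-+bw_+=\mathrm{KL}(b\|a),$$
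where the binary divergences are
$$\mathrm{KL}(a\|b)=\int_a^b\frac{s-a}{s(1-s)}\,ds,\qquad \mathrm{KL}(b\|a)=\int_a^b\frac{b-s}{s(1-s)}\,ds.$$
Solving gives
$$(b-a)w_-=b\,\mathrm{KL}(a\|b)-a\,\mathrm{KL}(b\|a)=\int_a^b\frac{(a+b)s-2ab}{s^3}\cdot\frac{s^2}{1-s}\,ds .$$
The first factor of the integrand has integral zero and changes sign once, from negative to positive. The second factor is strictly increasing. Hence $w_->0$. The substitution $(a,b)\mapsto(1-b,1-a)$ gives $w_+>0$.

Now $G$ is a sum of two Gaussian bumps centered at $u_\pm=\frac12+\frac{\ln r_\pm}{2w_\pm}$, with $u_-<u_+$. Thus $G'>0$ on $(-\infty,u_-]$ and $G'<0$ on $[u_+,\infty)$. Between the centers, $G'$ has the sign of
$$F(t)=\text{const}-\ln\frac{t-u_-}{u_+-t}+w_-(t-u_-)^2-w_+(t-u_+)^2 .$$
The derivative $F'$ is strictly concave, so it has at most two zeros.

By Rolle's theorem, $F$ vanishes at some $t^*\in(0,1)$ as well as at $0$ and $1$. So $F'$ vanishes once in $(0,t^*)$, once in $(t^*,1)$, and nowhere else. These three zeros of $F$ are therefore its only ones, and they are simple. The signs of $G'$ are $+,-,+,-$, which proves the lemma. ∎

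By an arbitrarily small perturbation of $W$, we may assume that $W>0$ and $r(x,y)\ne1$ for all $x,y$.

Given $x$, draw $y\sim Q$. Then draw a partner $y'$ among the letters whose ratio lies on the other side of $1$, with probability proportional to $Q(y')|r(x,y')-1|$. Since $E_Qr(x,\cdot)=1$, the normalizing constant is the same on both sides. Hence, given the unordered pair with ratios $r_-<1<r_+$, the ratio $r(x,y)$ equals $r_+$ with probability $(1-r_-)/(r_+-r_-)$. Its conditional mean is $1$, so Lemma 4 applies to each pair.

Call $\omega=(x,y,y')$ a *mark*, and let $P_x$ be its law. Write $y_\omega=y$ and $r_\omega=r(x,y)$. Let $w_\omega$ be the weight that Lemma 4 assigns to $y$ within its pair, and define
$$q_\omega(t)=-t\ln r_\omega-w_\omega t(1-t).$$
These are finitely many strictly convex parabolas. Averaging over pairs gives
$$G_x(t):=E_{P_x}e^{-q_\omega(t)}\le1,\quad\text{with equality iff }t\in\{0,1\}.\tag{4}$$
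Fix $A\ge1$ such that $[-A,A]$ contains the minimizer of every $q_\omega$.

### B. Selecting One Candidate (Suppl. to Sec. III)

For a list of marks $v=(\omega_1,\dots,\omega_L)$, put
$$P^0_x=P_x^{\otimes L},\qquad P^1_x(v)=P^0_x(v)\,\frac1L\sum_kr_{\omega_k},\qquad q(v,t)=\sum_kq_{\omega_k}(t_k).$$
By Cauchy–Schwarz,
$$\|P_x^1-P_x^0\|_{TV}\le\tfrac12\sqrt{\operatorname{Var}_{P_x}(r_\omega)/L}.\tag{5}$$

Let $X\sim p$ and, given $X=x$, let $V\sim P^1_x$. Note that $V$ determines $X$. Put $\chi=\sum_xp(x)\mathrm{KL}(P^1_x\|P^0_x)$. For a random vector $T\in[-A,A]^L$ coupled with $V$, define
$$\mathcal E(V,T)=I(V;T|X)+Eq(V,T)+\chi .$$

One coupling is distinguished. Let $K$ be uniform on $\{1,\dots,L\}$ and independent of $X$. Given $(X,K)=(x,k)$, let $V\sim r_{\omega_k}P^0_x$. Let $T^*$ be the $K$-th unit vector. Then $V$ has the correct law, $(X,y_{\omega_K})\sim p\times W$, and
$$Eq(V,T^*)=-I(p,W),\qquad I(V;T^*)=I(V;T^*|X)=I(p,W)-\chi.\tag{6}$$
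In particular, $\mathcal E(V,T^*)=0$.

**Lemma 5.** *Always $\mathcal E\ge0$. For fixed $L$ and $\epsilon>0$ there is $\eta>0$ such that $\mathcal E(V,T)\le\eta$ implies*
$$I(V;T|X)\le I(p,W)+\epsilon,\qquad \big\|\mathrm{Law}(X,y_{\omega_{\hat k}})-p\times W\big\|_{TV}\le\epsilon,$$
*where $\hat k$ is the first index maximizing $T_k$.*

*Proof.* Let $\Pi_{x,t}$ be the probability law proportional to $P^0_x(v)e^{-q(v,t)}$. Its normalizing constant is $\prod_kG_x(t_k)$. Therefore
$$\mathcal E=E\,\mathrm{KL}(P_{V|X,T}\,\|\,\Pi_{X,T})-E\sum_k\ln G_X(T_k),$$
which is nonnegative by (4).

Suppose $\mathcal E=0$. Then $T\in\{0,1\}^L$ almost surely, and $P_{V|x,t}=P_x^0\prod_kr_{\omega_k}^{t_k}$. Averaging over $t$ gives, on the support of $P_x^0$,
$$\sum_{t\in\{0,1\}^L}P(T=t|x)\prod_kr_{\omega_k}^{t_k}=\frac1L\sum_kr_{\omega_k}.$$
The ratios $r_{\omega_k}$ range over a product set with at least two values in each coordinate. Multilinear monomials are linearly independent on such a set. So, given each $x$, $T$ is uniform on the unit vectors. Hence $(V,T^*)$ is the only coupling with $\mathcal E=0$.

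The couplings form a weakly compact set, and $\mathcal E$ is lower semicontinuous on it. Any sequence with $\mathcal E\to0$ therefore converges weakly to $(V,T^*)$. Since $q$ is continuous, $Eq\to-I(p,W)$, and so $I(V;T|X)\to I(p,W)-\chi\le I(p,W)$. Since $\hat k$ is locally constant near each unit vector, the law of $(X,y_{\omega_{\hat k}})$ converges to $p\times W$. ∎

### C. Imitating the Switches with an Ill-Conditioned Metric (Suppl. to Sec. III)

**Lemma 6.** *Let $\rho$ be ill-conditioned and $\eta'>0$. There exist*

- *numbers $a,B>0$ and points $z_0,z_1\in[-B,B]$,*
- *a measurable map $\varphi:[-B,B]\to[-A,A]$,*
- *finitely supported probability laws $\nu_\omega$ on $[-B,B]$ and offsets $o_\omega\in\mathbb R$,*

*such that the functions $c_\omega(z)=a\int\rho(u-z)\,d\nu_\omega(u)-o_\omega$ satisfy*
$$c_\omega(z)\ge q_\omega(\varphi(z))-\eta'\quad(|z|\le B),\qquad c_\omega(z_e)\le q_\omega(e)+\eta'\quad(e=0,1).\tag{7}$$

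*Proof.* It suffices to find compactly supported laws for which (7) holds for all real $z$, with $\eta'/2$ in place of $\eta'$. We then take $B$ large and discretize the laws, using uniform continuity of $\rho$ on $[-2B,2B]$.

Let $\mathcal H$ be the convex set of functions $\rho*\psi$, where $\psi$ is an even, smooth, compactly supported probability density. Each $h\in\mathcal H$ is smooth and even, is at most $\rho(\infty)$, and tends to $\rho(\infty)\in(0,\infty]$ at infinity. Call $h$ a *well* if $h''(0)>0$ and $\inf_{|z|\ge s}h(z)>h(0)$ for every $s>0$. The wells form a convex set.

Choose $l$ with $\rho(l)>0$, and $\psi$ supported on $[-l,l]$ with $\psi'<0$ on $(0,l)$. For $h_0=\rho*\psi$ and $z\ge0$,
$$h_0'(z)=\int_0^\infty[\psi(z-u)-\psi(z+u)]\,d\rho(u)\ge0,\qquad h_0''(0)=-2\int_0^\infty\psi'\,d\rho>0 .$$
So $h_0$ is a well, and it is nondecreasing in $|z|$.

We claim that at least one of the following holds.

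- **(a)** The ratio $h''(0)/\tilde h''(0)$ is unbounded over pairs of wells.
- **(b)** Some $h_*\in\mathcal H$ attains its global minimum at $0$ and at some $\zeta>0$, and nowhere in between.

By averaging a mollifier centered at $u$ with its mirror image, we see that the second derivative at any point $u$ of any symmetric mollification of $\rho$ equals $h''(0)$ for some $h\in\mathcal H$.

*Suppose $\rho$ is convex.* Then every $h\in\mathcal H$ with $h''(0)>0$ is a well. If all values $h''(0)$ lay between two positive constants, then shrinking the mollifier would show that $\rho$ is well-conditioned. So their supremum is infinite or their infimum is zero. In the latter case, mixing in a small amount of $h_0$ gives wells of arbitrarily small curvature. Either way (a) holds.

*Suppose $\rho$ is not convex.* Then some $h_1\in\mathcal H$ has $h_1''(0)<0$. Put $h_\theta=(1-\theta)h_0+\theta h_1$. The set of $\theta\in[0,1]$ for which $0$ is a global minimizer of $h_\theta$ is an interval $[0,\theta_*]$ with $\theta_*<1$. Write $h_*=h_{\theta_*}$. For $\theta<\theta_*$, the function $h_\theta$ is a well, since it mixes $h_*$ with a positive amount of $h_0$.

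If $h_*''(0)=0$, then $\theta_*>0$, and letting $\theta\uparrow\theta_*$ gives (a).

If $h_*''(0)>0$, then $h_*$ has a second global minimizer. Otherwise $0$ would remain a global minimizer for $\theta$ slightly above $\theta_*$: near $0$ by positive curvature, near infinity because $h_*(0)<\rho(\infty)$, and elsewhere by compactness. The minimizer $0$ is isolated and $h_*$ is even, so there is a smallest positive minimizer $\zeta$. This gives (b), and the claim is proved.

*Construction in case (a).* The curvatures of wells form an interval with unbounded ratio. So there are $\sigma>0$ and wells $h_\omega$ with $\sigma h_\omega''(0)=q_\omega''$ for all $\omega$. Let $u_\omega$ minimize $q_\omega$. For small $\xi>0$, put
$$c_\omega(z)=\sigma\xi^{-2}\,[h_\omega(z-\xi u_\omega)-h_\omega(0)]+q_\omega(u_\omega).$$
This has the required form, with $a=\sigma\xi^{-2}$. Take $z_0=0$ and $z_1=\xi$, and let $\varphi(z)$ be $z/\xi$ clipped to $[-A,A]$.

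By Taylor's theorem, $c_\omega(\xi t)\to q_\omega(t)$ uniformly on $[-A,A]$ as $\xi\to0$. Since $h_\omega$ is a well, for small $\xi$ we have $h_\omega(s')\ge h_\omega(s)$ whenever $|s|\le2A\xi$ and $|s'|\ge|s|$. Hence $c_\omega(z)\ge c_\omega(\xi\varphi(z))$ for all $z$, and (7) follows.

*Construction in case (b).* On $[0,\zeta]$, the continuous function $u\mapsto h_0(\zeta-u)-h_0(u)$ takes both signs. So for large $\sigma$ there are $u_\omega\in[0,\zeta]$ such that
$$e_\omega(z)=\sigma[h_0(z-u_\omega)-h_0(u_\omega)]+q_\omega(0)$$
satisfies $e_\omega(0)=q_\omega(0)$ and $e_\omega(\zeta)=q_\omega(1)$. By monotonicity of $h_0$, we have $e_\omega\ge q_\omega(0)$ on $(-\infty,0]$ and $e_\omega\ge q_\omega(1)$ on $[\zeta,\infty)$. Put
$$c_\omega=e_\omega+\sigma'[h_*-h_*(0)],\qquad z_0=0,\quad z_1=\zeta,\quad \varphi(z)=\mathbf 1\{z\ge\zeta/2\}.$$
This has the required form, with $a=\sigma+\sigma'$. Only $z\in(0,\zeta)$ remains to be checked. Near the endpoints, (7) holds by continuity of $e_\omega$. On the remaining compact interval $h_*>h_*(0)$, so (7) holds once $\sigma'$ is large. ∎

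### D. Proof of Proposition 2 (Suppl. to Sec. III)

*Parameters.* Choose $L$ so that (5) is at most $\epsilon$ for every $x$. Take $\eta$ from Lemma 5. Choose $\delta_0,\eta'>0$ with $\delta_0+3L\eta'\le\min\{\eta,\epsilon\}$, and apply Lemma 6. Finally, choose an integer $N\ge a^2\rho(2B)^2/(4\eta')$, and set $\lambda=a/N$ and $m=LN$.

*Pre-processor.* The dither contains $L$ independent candidates with law $Q$. On input $x$, the pre-processor draws their partners, obtaining a list with law $P^0_x$. By a maximal coupling it converts this into a list $V=(\omega_1,\dots,\omega_L)$ with law $P^1_x$, changing it with probability at most $\epsilon$. It outputs samples $U_{kj}\sim\nu_{\omega_k}$ for $k\le L$ and $j\le N$, independently given $V$. All these random choices are finite and can be included in the dither.

*Post-processor.* It clips each $Z_{kj}$ to $[-B,B]$ and computes $T_k=\frac1N\sum_j\varphi(Z_{kj})$. It outputs the dither's candidate number $\hat k$.

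*The benchmark in (1).* Put $\bar o=E\sum_ko_{\omega_k}$. For each letter, independently, draw $T^*$ from $P_{T^*|V}$ and set $Z'_{kj}=z_{T^*_k}$. This channel is memoryless, so its mutual information is at most $nI(V;T^*)$ for any source. By (6) and (7), the infimum in (1), divided by $n$, is at most
$$\bar o-\chi+L\eta'.\tag{8}$$

*The actual codec.* Given $X^n$, the pairs $(V_i,U_i)$ are independent, and the law of each depends only on $X_i$. Hence
$$nR\ge I(V^n,U^n;Z^n|X^n)\ge\sum_iI(V_i,U_i;Z_i|X_i).$$
From now on let $(X,V,U,Z,T)$ denote the variables at a uniformly random position, with $Z$ clipped. Clipping increases neither information nor inner distortion. By convexity of mutual information in the channel, the chain rule, and data processing,
$$R\ge I(V;T|X)+\Theta,\qquad\text{where }\Theta=I(U;Z|V).\tag{9}$$

Fix $(V,Z)=(v,z)$. Under $P_{U|v}$, the cost $\rho(U-z)$ is a sum of $LN$ independent terms in $[0,\rho(2B)]$. Apply Donsker–Varadhan to $F=-2\lambda\rho(U-z)$, bound the moment generating function by Hoeffding's lemma, and average over $(v,z)$. This gives
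$$\frac\Theta2+\lambda E\rho(U-Z)\ \ge\ E\sum_k\frac1N\sum_jc_{\omega_k}(Z_{kj})+\bar o-\frac{La^2\rho(2B)^2}{4N}.$$
By (7), convexity of the parabolas, and the choice of $N$, the right side is at least $Eq(V,T)+\bar o-2L\eta'$. Combining this with (1), (8) and (9),
$$\delta+3L\eta'\ \ge\ R-I(V;T|X)-\frac\Theta2+\mathcal E(V,T)\ \ge\ \frac{R-I(V;T|X)}2+\mathcal E(V,T).$$

Both terms on the right are nonnegative. If $\delta\le\delta_0$, then $\mathcal E\le\eta$, and Lemma 5 gives $R\le I(p,W)+3\epsilon$. The output equals $y_{\omega_{\hat k}}$ unless the list was changed. So its joint law with $X$ is within $2\epsilon$ of $p\times W$. Rescaling $\epsilon$ proves the first assertion.

For weighted MSE, the pre-processor outputs the minimizer and the leading coefficient of each $q_{\omega_k}$. Take $\lambda=1$, and let $T$ be $Z$ clipped to $[-A,A]^L$. The cost of a reconstruction $t$ is then $q(V,t)$ plus a function of $V$, and the same argument applies with $\Theta=\eta'=0$. ∎

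### E. The Lower Bound on One Tile (Suppl. to Sec. IV)

In Sections E and F, implied constants depend only on $\kappa$.

Let $X$ consist of $n'$ i.i.d. Bernoulli($\pi$) letters, let $S$ be finite-valued and independent of $X$, and put $V=(X,S)$. For any vector-valued map $f$, define
$$c(v,z)=\lambda\rho(f(v)-z),\qquad J=\inf_{P_{Z'|V}}\{I(V;Z')+Ec(V,Z')\}.$$
Let a discrete index $M$ and an output $Y\in\{0,1\}^{n'}$ have any joint law with $V$, and let $Z=z(M)$. Put $I=I(V;M)$ and
$$\Delta=\big[I+Ec(V,Z)-J\big]+I(X;Y|M,S).$$
Both terms of $\Delta$ are nonnegative.

**Lemma 7.** *Put $\mu=\pi n'$ and $\ell=\ln(1/\mu)$. If $\ell$ exceeds a constant depending on $\kappa$, then the average distortion $D$ of $Y$ satisfies*
$$1-D\le\frac I{\mu\ell}+O\Big(\sqrt{\Delta/\mu}+\frac{\ln\ell}\ell\Big).$$

*Proof.* We may assume $I\le\mu\ell$ and $\Delta\le\mu$, since otherwise the bound is trivial. Write $\langle\cdot\rangle$ for expectation under $P_V$.

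*Step 1: the dual solution.* This step is the classical rate-distortion duality [12]. Take a cube containing all the points $f(v)$. Let $\Lambda$ maximize $\langle\ln\Lambda\rangle$ over the convex hull of the vectors $e^{-c(\cdot,z)}$ with $z$ in the cube, and put $r_z=e^{-c(\cdot,z)}/\Lambda$. First-order optimality gives
$$\langle r_z\rangle\le1\tag{10}$$
for $z$ in the cube. Clipping extends (10) to all $z$.

Write $\Lambda=\sum_zP(z)e^{-c(\cdot,z)}$. The channel $P(z|v)=P(z)r_z(v)$ shows that $J\le-\langle\ln\Lambda\rangle$. With $a_m=dP_{V|M=m}/dP_V$ and $r_m=r_{z(m)}$, it follows that
$$E\ln\frac{a_M(V)}{r_M(V)}=I+Ec(V,Z)+\langle\ln\Lambda\rangle\le\Delta .$$

Let $H$ be the $L^2$ distance between square roots of densities, with any missing mass placed at an extra point. Since $H^2\le\mathrm{KL}$,
$$EH^2(a_M,r_M)\le\Delta,\qquad EH^2(r_M,1)\le2(I+\Delta)\le4\mu\ell.\tag{11}$$

*Step 2: most indices have almost the same density.* Put $K=3\ell^2$ and $\eta=1/(32\kappa K^2)$. Call $m$ *ordinary* if $H^2(r_m,1)\le\eta$, that is, if $\langle\sqrt{r_m}\rangle\ge1-\eta/2$. By (11) and Markov's inequality,
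$$P(M\text{ is not ordinary})\le\tau:=4\mu\ell/\eta=1152\,\kappa\ell^5\mu .$$

Let $m,m'$ be ordinary, with reconstructions $z,z'$. Decomposing $\sqrt{r_m}$ and $\sqrt{r_{m'}}$ along the constant function, and using (10), gives
$$\langle\sqrt{r_mr_{m'}}\rangle\ge2(1-\eta/2)^2-1\ge1-2\eta .$$
The *lower* curvature bound gives
$$\sqrt{r_zr_{z'}}\le r_{(z+z')/2}\;e^{-\lambda c_-|z-z'|^2/8}.$$
Together with (10), these imply $\lambda c_-|z-z'|^2\le32\eta$.

The *upper* curvature bound, applied at $z''=z+K(z-z')$, gives
$$r_z\,(r_z/r_{z'})^K\le r_{z''}\;e^{\lambda c_+K(K+1)|z-z'|^2/2}\le e\,r_{z''}.$$
By (10) and Markov's inequality, the set where $r_m>e^{1/\ell}r_{m'}$ has $r_m$-mass at most $e^{1-K/\ell}=e\mu^3$. Hence, for every function $0\le F\le1$ of $v$,
$$\langle Fr_m\rangle\le e^{1/\ell}\langle Fr_{m'}\rangle+e\mu^3.\tag{12}$$

*Step 3: counting hits.* Let $h$ and $\phi$ be the averages over $i$ of $P(Y_i=1|X_i=1)$ and $P(Y_i=1|X_i=0)$. Then $1-D=h-\phi$.

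If $x$ has exactly one $1$, at position $i$, define $F(v,m)=P(Y_i=1|M=m,S=s)$. Otherwise put $F(v,m)=0$. Let $\mathcal A$ be the event that $X$ has exactly one $1$ and $Y$ flags it. Inputs with several $1$s contribute at most $\mu^2$ to $\sum_iP(X_i=Y_i=1)$, so $\mu h\le P(\mathcal A)+\mu^2$.

Resampling $Y$ given $(M,S)$ changes the probability of $\mathcal A$ to $EF$. The divergence between the two joint laws is $I(X;Y|M,S)\le\Delta$, so $\sqrt{P(\mathcal A)}\le\sqrt{EF}+\sqrt\Delta$. Since $EF\le\mu$,
$$h\le EF/\mu+O\big(\mu+\sqrt{\Delta/\mu}\big).\tag{13}$$

*Step 4: indices that are not ordinary.* Under $P_V\times P_M$, the event that $X\ne0$ and $M$ is not ordinary has probability at most $\mu\tau$. Apply Donsker–Varadhan to $\ln(1/\tau)$ times its indicator. The true probability of the event is at most $(I+\mu)/\ln(1/\tau)$. Since $\ln(1/\tau)=\ell-O(\ln\ell)$ and $I\le\mu\ell$,
$$\frac1\mu E[F;\,M\text{ not ordinary}]\le\frac I{\mu\ell}+O\Big(\frac{\ln\ell}\ell\Big).\tag{14}$$

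*Step 5: ordinary indices.* Use the $L^2$ norm of the measure $F(v,m)P_V(v)P_M(m)P_M(m')$, restricted to ordinary $m$ and $m'$. By definition,
$$\|\sqrt{a_m}\|^2\ge(1-\tau)\,E[F;\,M\text{ ordinary}].$$
By (11) and (12),
$$\|\sqrt{a_m}\|\le\|\sqrt{r_m}\|+\sqrt\Delta,\qquad\|\sqrt{r_m}\|^2\le e^{1/\ell}\|\sqrt{r_{m'}}\|^2+e\mu^3,\qquad\|\sqrt{r_{m'}}\|\le\|\sqrt{a_{m'}}\|+\sqrt\Delta .$$

Because $\sum_{m'}P_M(m')a_{m'}=1$, the quantity $\|\sqrt{a_{m'}}\|^2$ is at most the mean of $F$ under $P_V\times P_M$. Under that law, $X$ is independent of $(M,S)$. By Pinsker's inequality, this mean is at most
$$\pi\sum_i\big(P(Y_i=1)+\sqrt{I/2}\big)\le\mu\big(\phi+\pi+\sqrt{I/2}\big).$$
Chaining these bounds gives
$$\frac1\mu E[F;\,M\text{ ordinary}]\le\phi+O\big(1/\ell+\sqrt{\Delta/\mu}\big).\tag{15}$$

Inequalities (13)–(15) prove the lemma. ∎

### F. Proof of Proposition 3 (Suppl. to Sec. IV)

Now $\ell=\ln(1/b\pi)$. We may assume $R\le\pi\ell$, since otherwise (3) is trivial. Put $V_i=(X_i,S_i)$ and $k=\lceil\ell^3\rceil$.

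*Tiling.* Cut the positions into tiles of length $kb$ at a uniformly random offset. The end tiles may be shorter. Call a bottleneck sample *interior* if its window lies inside one tile. Let $\partial$ be the union of the windows of all other samples. Each position lies in $\partial$ with probability at most $2/k$.

Since the $V_i$ are independent,
$$I(V_\partial;M)\le\sum_{i\in\partial}I(V_i;M|V^{i-1}),$$
and the corresponding sum over all $i$ equals $I(V^n;M)\le nR$. We may therefore fix an offset for which $I(V_\partial;M)\le2nR/k$.

Let tile $t$ have length $n_t$ and variables $X_{(t)},S_{(t)},V_{(t)},Y_{(t)}$. Define $c_t,J_t,I_t,\Delta_t$ as in Section E, using the interior samples of the tile and the codec's index $M$.

*The information budget.* The output is a function of $(M,S^n)$. Hence
$$I_t+I(X_{(t)};Y_{(t)}|M,S_{(t)})\le I(S_{(t)};M)+I(X_{(t)};M,S^n).$$
The tiles are independent, so the right sides sum to at most
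$$I(S^n;M)+I(X^n;M,S^n)=I(V^n;M)\le nR .$$
Consequently
$$\sum_tI_t\le nR,\qquad\sum_t\Delta_t\le nR+\sum_t(Ec_t-J_t).\tag{16}$$

*The redundancy budget.* Build a competitor $Z'$ in (1) as follows. For the interior samples of each tile, use a channel approaching $J_t$. For the remaining samples, use the conditional law of their actual reconstructions given $V_\partial$. Run these channels independently given $V^n$.

The mutual information of the competitor is at most the sum of those of its parts. Its distortion on the non-interior samples equals that of the actual codec. Therefore
$$n\delta\ge nR+\sum_t(Ec_t-J_t)-I(V_\partial;M).$$
Together with (16), this gives
$$\sum_t\Delta_t\le n\delta+2nR/k\le n\big(\delta+2\pi/\ell^2\big).\tag{17}$$

*Conclusion.* Every tile satisfies $\ln(1/\pi n_t)\ge\ell-\ln k=\ell-O(\ln\ell)$, so Lemma 7 applies once $\ell\ge\ell_0$. Average its bound with weights $n_t/n$, using (16), (17) and concavity of the square root:
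$$1-D\le\frac{R}{\pi(\ell-\ln k)}+O\Big(\sqrt{\frac\delta\pi+\frac2{\ell^2}}+\frac{\ln\ell}\ell\Big).$$
Since $R\le\pi\ell$, the first term is $R/(\pi\ell)+O(\ln\ell/\ell)$. This is (3). ∎
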